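# Minimal Memory for Distributed Optimization over Lossy Networks: Optimality and Uniqueness of the Relaxed ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory a network needs to minimize a sum of convex costs exactly when packets can be lost without the sender's knowledge. First, we consider protocols built from linear combinations and local gradient or proximal steps. Such a protocol exists with $m_i$ vectors at node $i$ if and only if the graph has a spanning tree in which each node $i$ has degree at most $m_i$. The lower bound holds for arbitrarily small loss probabilities, and it allows packets of any size, a prescribed initialization and unbounded internal variables. Second, we classify the resolvent splittings that attain the minimal total memory and solve every strongly monotone problem for all i.i.d. loss statistics. They are exactly the relaxed ADMM of Bastianello, Todescato, Carli and Schenato, run on a spanning tree with link-dependent parameters. Finally, we show that semialgebraic fixed-point iterations can lower the peak memory by at most one variable, and that on trees, saving memory by processing packets jointly costs exponential time.

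## I. Introduction

In many estimation, control and learning tasks, $N$ agents must solve

$$\min_x\ \sum_{i=1}^N f_i(x),\tag{1}$$

where agent $i$ knows only $f_i$ and talks only to its neighbors. Over reliable links this takes little memory. The Alternating Direction Method of Multipliers (ADMM) has a node-based form with a constant number of vectors per agent [3]. With asynchronous pairwise exchanges, two vectors per agent suffice on every graph [4].

Packet losses change the picture, since they already bias plain averaging [5]. Bastianello, Todescato, Carli and Schenato [1] showed that a particular implementation of the relaxed ADMM (R-ADMM) stays exact under random losses, without any retuning. It is the lightest of the implementations they compare, but it still stores one vector per neighbor. Storage proportional to the degree also appears in running-sum methods [6], [7], in self-healing methods [8] and in ADMM-based gradient tracking [9]. Remark 4 of [2] argues informally that edge variables are necessary. We know of no result that says how many are necessary, or whether a different algorithm could do better.

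The closest results come from operator splitting without losses. Ryu [10] proved that Douglas–Rachford splitting is the only frugal, unconditionally convergent resolvent splitting of two monotone operators that stores one vector. Malitsky and Tam [11] proved that $N$ operators need $N-1$ vectors, and many different methods attain this number [11], [12]. These bounds count total memory and involve neither a network nor a channel. Memory bounds for silent self-stabilizing algorithms [13] do involve a network, but they concern discrete tasks such as leader election.

In this paper we answer the questions of minimal memory and uniqueness for lossy networks. We first show that the feasible memory profiles are those that dominate the degree sequence of a spanning tree. The proof shows that every loss-tolerant linear protocol encodes a flow on the graph, and it extracts the tree from this flow. We then show that, at minimal memory, robustness to all loss statistics forces every line of the R-ADMM. Lastly, we quantify what nonlinear updates and joint processing of packets can save.

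Section II recalls the R-ADMM. Section III characterizes the minimal memory, and Section IV gives the uniqueness result. Section V treats more general protocols, and Section VI concludes. The proofs are in the Appendices.

## II. Background on the Relaxed ADMM

### A. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes and degrees $d_i$. Each edge gives two *links*: $a=(j,i)$, from $j$ to $i$, and its reverse $\bar a=(i,j)$. For a spanning tree $T$, we write $d_T(i)$ for the degree of $i$ in $T$, and we set

$$\Delta^*=\min_T\max_i d_T(i).$$

We use the operator form of (1). Given maximal monotone operators $M_i$ on $\mathbb R^n$, the task is to find $x^*$ with

$$0\in\sum_i M_i(x^*).\tag{2}$$

We assume that a solution exists. Problem (1) corresponds to $M_i=\partial f_i$. *Averaging* is the case $n=1$, $f_i(x)=\frac12(x-v_i)^2$, whose solution is the mean $\bar v$ of the data $v_i$.

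Let $\omega(k)$ be the set of links that deliver a packet in slot $k$.

**Assumption 1.** All nodes observe a *schedule* $\mu(k)$, which is an irreducible finite Markov chain started at a fixed state $\mu_0$. Given the schedule, the sets $\omega(k)$ are independent, and the law of $\omega(k)$ depends only on $\mu(k)$. The support of each of these laws is closed under taking subsets. Every link delivers with positive probability in some state of the schedule. $\square$

The condition on subsets says that any packet can be lost while the others arrive. The schedule can describe a periodic clock or the random choice of the transmitting nodes. We call the channel *memoryless* if the schedule has a single state. The channel of [1], in which each link fails independently with probability $p\in(0,1)$, is memoryless.

### B. The R-ADMM on a Tree

Fix a spanning tree $T$, and let $a\to i$ range over the links of $T$ that enter $i$. Each link of $T$ has a penalty $\rho_a>0$ and a relaxation parameter $\alpha_a$. Put

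$$\tau_a=\rho_a+\rho_{\bar a},\qquad \theta_a=2\alpha_a\rho_a/\tau_a .$$

> **Algorithm 1: R-ADMM on $T$.** Node $i$ stores $z_a$ for $a\to i$. In each slot it performs three steps.
>
> 1. Compute $x_i$ from $\sum_{a\to i}z_a\in M_i(x_i)+\big(\sum_{a\to i}\rho_a\big)x_i$.
> 2. For each $a\to i$, send $q_{\bar a}=2\rho_ax_i-z_a$ on the link $\bar a$.
> 3. For each $a\to i$, leave $z_a$ unchanged if $q_a$ is lost. Otherwise set
> $$z_a\leftarrow z_a-\theta_a\big(z_a+(\rho_{\bar a}-\rho_a)x_i-q_a\big).$$

With common parameters, the last update is $z_a\leftarrow(1-\alpha)z_a+\alpha q_a$, and we obtain Algorithm 3 of [1]. Link-dependent penalties amount to a diagonal change of metric, as in [14]. The following result is a minor variant of [1, Prop. 3] and is proved in Appendix A.

**Proposition 1.** *Run Algorithm 1 over a memoryless channel, from any initial state. If all $\alpha_a\in(0,1)$, then the $x_i(k)$ converge almost surely to a common solution of (2). If all $\alpha_a\in(0,1]$ and the $M_i$ are strongly monotone, then $x_i(k)\to x^*$ in mean square.* $\square$

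## III. Minimal Memory over Lossy Networks

### A. Linear Protocols

For the lower bound it is enough to consider averaging. Node $i$ has registers $s_i\in\mathbb R^{m_i}$ and free read-only access to $v_i$. We write $\xi_i=(s_i,v_i)$ and call $(m_i)$ the *memory profile*.

**Definition 1 (Linear protocol).** A linear protocol starts from registers $s_i(0)$ that are linear in $v_i$. It outputs a linear function $x_i(k)$ of $\xi_i(k)$ and performs the update

$$s_i(k+1)=F_i\big(\xi_i(k)\big)+\sum_{j:\,(j,i)\in\omega(k)}D_{(j,i)}\big(\xi_i(k),\xi_j(k)\big),\tag{3}$$

where $F_i$ and $D_a$ are linear. The update and output maps may depend on $\mu(k)$. The protocol is *exact* if $x_i(k)\to\bar v$ in probability, for all $i$ and all data. $\square$

The additive form (3) is the one used by the R-ADMM. It is no restriction when a node receives at most one packet per slot. The coefficients may be designed with full knowledge of the graph and of the loss statistics. A packet may contain the sender's entire state, and the registers need not converge or stay bounded.

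Consider any method for (1) that stores $m_i$ vectors at node $i$, treats packets as in (3), and uses linear combinations and local gradient or proximal steps with scalar coefficients fixed by the schedule. On averaging problems it reduces to a linear protocol. A constant offset in the initialization can be removed by subtracting the run with zero data and the same losses.

### B. The Feasible Memory Profiles

The following result is proved in Appendix B.

**Proposition 2.** *Under Assumption 1, an exact linear protocol with memory profile $(m_i)$ exists if and only if $\mathcal G$ has a spanning tree $T$ such that*

$$m_i\ge d_T(i)\qquad\text{for all }i\in\mathcal V.\tag{4}$$

*Over a memoryless channel, every such profile also suffices for all problems (2), by Algorithm 1.* $\square$

Hence the minimal total memory is $2(N-1)$ on every graph, and the minimal peak memory is $\Delta^*$. When $\mathcal G$ is a tree, the algorithm of [1] is optimal at all nodes simultaneously. Table I gives some examples.

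**Table I.** Largest number of vectors stored by a node, for $N\ge4$.

| Graph | Reliable links [4] | Lossy links, algorithm of [1] | Lossy links, minimum |
|---|---|---|---|
| Star | $2$ | $N-1$ | $N-1$ |
| $K_{2,N-2}$ | $2$ | $N-2$ | $\lceil (N-1)/2\rceil$ |
| Complete | $2$ | $N-1$ | $2$ |

**Remark 1.** Condition (4) does not depend on the loss probability. As soon as this probability is positive, two vectors per node suffice if and only if $\mathcal G$ has a Hamiltonian path. In particular, deciding whether a profile is feasible is NP-complete. $\square$

## IV. Uniqueness of the Relaxed ADMM

The R-ADMM uses one resolvent per node and slot, and the same parameters work for all problems and all loss probabilities. We now ask which other methods share these properties.

**Definition 2 (Resolvent protocol).** Node $i$ stores $s_i\in(\mathbb R^n)^{m_i}$ and outputs

$$x_i=(I+\sigma_iM_i)^{-1}y_i,$$

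where $\sigma_i>0$ and $y_i$ is a linear combination of its stored vectors. The update is (3), with $(s_i,x_i)$ in place of $\xi_i$. All coefficients are fixed real scalars.

The protocol is *unconditionally robust* if $\mathbb E\|x_i(k)-x^*\|\to0$ for every node, every dimension $n$, every problem (2) with strongly monotone $M_i$, every initial state and every memoryless channel. $\square$

By Proposition 2, such a protocol stores at least $2(N-1)$ vectors. The next result, proved in Appendix C, describes the case of equality.

**Proposition 3.** *A resolvent protocol on $\mathcal G$ with $\sum_im_i=2(N-1)$ is unconditionally robust if and only if, after an invertible linear change of the stored variables at each node, it is Algorithm 1 on a spanning tree of $\mathcal G$, with*

$$\rho_a>0\quad\text{and}\quad 0<\alpha_a\le1\qquad\text{for every link }a\text{ of the tree.}\qquad\square$$

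**Remark 2.** None of the structure of Algorithm 1 is assumed in Definition 2. It is a conclusion that links outside one tree are unused, that a packet changes a single register, and that nothing changes when no packet arrives. The packets $q_a$ are also determined. Those sent by node $i$ are $d_T(i)$ independent combinations of its variables, so one broadcast vector cannot replace them at an internal node. $\square$

**Remark 3.** Proposition 3 is a network counterpart of Ryu's theorem [10], and it holds for every $N$. Without losses, minimal-memory splittings are not unique once $N\ge3$ [11]. As in [10], the necessity proof uses operators that are not subdifferentials. We do not claim uniqueness among protocols that are only required to solve (1). $\square$

## V. Beyond Linear Protocols

### A. Nonlinear Updates

Consider averaging over a memoryless channel that delivers at most one packet per node and slot. Let the output of node $i$ be a continuous semialgebraic function of $\xi_i$. For each possible sender $j$, let the update be such a function of $(\xi_i,\xi_j)$, and let it be such a function of $\xi_i$ when no packet arrives. This allows products, norms, clipping and adaptive gains.

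**Proposition 4.** *Suppose that, from every initial state, the state converges almost surely and the outputs converge to $\bar v$. If deleting a nonempty proper set $S$ of nodes leaves $c$ components, then*

$$\sum_{i\in S}m_i\ge|S|+c-1.\tag{5}$$

*Consequently $m_i\ge d_i$ for all $i$ when $\mathcal G$ is a tree, and $\max_i m_i\ge\Delta^*-1$ on every graph.* $\square$

The proof is in Appendix D.

### B. Joint Processing of Packets

Consider now the channel of [1], with independent losses of probability $p\in(0,1)$. A node could save memory by acting only when several specified packets arrive together. We call a protocol *joint* if it is as in Definition 1, except that each set of received packets selects an arbitrary linear update. The following result is proved in Appendix E.

**Proposition 5.** *Consider a joint protocol over this channel.*

*(i) If its profile satisfies (4) for no spanning tree, then for some data*

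$$\limsup_{k\to\infty}\Big(\mathbb E\max_i|x_i(k)-\bar v|\Big)^{1/k}\ \ge\ 1-(1-p)^2\sum_i\binom{d_i}{2}.$$

*Every profile that satisfies (4) admits a protocol for which the left side is at most $p$.*

*(ii) Let $\mathcal G$ be a tree and let $1\le m_i<d_i$. Suppose that, from every initial state, the state converges in $L^1$ and the outputs converge to $\bar v$. Then there is a state with $\bar v=1$ and $x_i=0$ that changes, in each slot, with probability at most*

$$\mathrm e\,(1-p)^{(d_i+1)/m_i-1}.\qquad\square$$

**Remark 4.** The exponent in (ii) is sharp up to an additive constant. The center $i$ of a star can divide the leaves into $m_i$ groups and store the sum of a group whenever all its packets arrive together, while the leaves copy its output. Each register then becomes correct after an expected time of at most $(1-p)^{-\lceil d_i/m_i\rceil}$. $\square$

**Remark 5.** Some restriction on the protocols is unavoidable. Nodes that keep flags and sequence numbers can emulate a reliable synchronous network, in the manner of [15]. Their coefficients then depend on past losses and their state keeps cycling. Such schemes lie outside the classes considered here. So do diminishing step sizes and the ratio normalization of running sums in [6]. $\square$

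## VI. Conclusions and Future Directions

We showed that the memory required by linear protocols over lossy networks is described exactly by the degree sequences of spanning trees. The R-ADMM attains every minimal profile, and it is the only unconditionally robust resolvent protocol that does so. The corresponding questions for directed graphs remain open, as does the classification when only convex minimization is required. It would also be useful to know the best convergence rate for a given profile, since a tree of small degree can have a large diameter.

## Appendix A. Proof of Proposition 1

For a tree link $a=(j,i)$, put

$$w_a=z_a-\rho_ax_i,\qquad g_i=\sum_{a\to i}w_a\in M_i(x_i),\qquad R_a=\rho_{\bar a}(x_i-x_j)+w_a+w_{\bar a}.$$

The update is $z_a\leftarrow z_a-\theta_aR_a$. With $d=x_i-x_j$ and $t=w_a+w_{\bar a}$, direct expansion gives

$$\langle z_a,R_a\rangle+\langle z_{\bar a},R_{\bar a}\rangle=\tau_a\big(\langle x_i,w_a\rangle+\langle x_j,w_{\bar a}\rangle\big)+\rho_a\rho_{\bar a}\|d\|^2+\|t\|^2,$$

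$$\rho_a\|R_a\|^2+\rho_{\bar a}\|R_{\bar a}\|^2=\tau_a\big(\rho_a\rho_{\bar a}\|d\|^2+\|t\|^2\big).$$

Summing over the edges yields

$$\sum_i\langle x_i,g_i\rangle=\sum_a\Big(\frac{\langle z_a,R_a\rangle}{\tau_a}-\frac{\rho_a\|R_a\|^2}{\tau_a^2}\Big).\tag{6}$$

This identity is algebraic and needs only $\tau_a\neq0$.

Call a state with $R=0$ an *equilibrium*. At an equilibrium the $x_i$ agree and $\sum_i g_i=0$, so their common value solves (2). Conversely, a solution provides vectors $g_i^*\in M_i(x^*)$ with zero sum. Routing them along $T$ gives an equilibrium $z^*$.

For any equilibrium, define

$$V=\sum_a\frac{\|z_a-z_a^*\|^2}{\pi_a\theta_a\tau_a},\qquad \pi_a=\mathbb P[a\in\omega(k)].$$

Applying (6) to the differences from the equilibrium, we obtain

$$\mathbb E[V(k+1)\mid z(k)]=V(k)-2\sum_i\langle x_i-x^*,g_i-g_i^*\rangle-2\sum_a\frac{(1-\alpha_a)\rho_a}{\tau_a^2}\|R_a\|^2.$$

Under strong monotonicity, this shows that $\sum_k\mathbb E\|x_i(k)-x^*\|^2<\infty$.

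If all $\alpha_a<1$, then almost surely $z(k)$ is bounded and $R(k)\to0$, so every cluster point is an equilibrium. Moreover, $V(k)$ converges almost surely for each equilibrium, and by separability for all of them simultaneously. Hence $z(k)$ converges to an equilibrium. This last argument is the standard one of [16], [17]. $\blacksquare$

## Appendix B. Proof of Proposition 2

*1) Sufficiency.* For each link $(j,i)$ of $T$, node $i$ stores $s_{(j,i)}$. When this link delivers, it sets

$$s_{(j,i)}\leftarrow v_j+\sum_{(l,j)\text{ in }T,\ l\ne i}s_{(l,j)}.\tag{7}$$

It outputs $(v_i+\sum_{a\to i}s_a)/N$. Every link delivers infinitely often almost surely. By induction on the size of the subtree behind a link, each register eventually equals the sum of the data in that subtree. The statement about (2) follows from Proposition 1.

We now prove necessity. Write the global update as

$$\xi(k+1)=\Big(F^{\mu(k)}+\sum_{a\in\omega(k)}D_a^{\mu(k)}\Big)\xi(k).$$

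Here $F^\mu$ is block diagonal, while $D^\mu_{(j,i)}$ reads only blocks $i$ and $j$ and writes only to block $i$. A *history* $h$ is a finite sequence of schedule states and delivered sets that starts at $\mu_0$ and has positive probability. Let $x_i^h(\xi)$ be the output at the end of $h$ when the protocol starts from $\xi$.

*2) The reachable space is a product.* Let $\mathcal R$ be the span of all states reached, for any data, by histories that end at $\mu_0$. This includes the empty history. We claim that $\mathcal R=\bigoplus_i\mathcal R_i$, with $\mathcal R_i$ contained in block $i$.

Fix a path of the schedule. The initial states form a direct sum of local spaces. If $\mathcal S$ is the span reached at some step, then by Assumption 1 the next span is

$$F^\mu\mathcal S+\sum_aD_a^\mu\mathcal S,$$

where $a$ ranges over the links that can deliver in state $\mu$. This is again a direct sum of local spaces. Summing over the paths proves the claim.

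Conditioning on a history preserves convergence in probability. By linearity, the outputs therefore converge to $\bar v$ from every state in $\mathcal R$.

*3) States that are insensitive to losses.* Let $\mathcal U\subseteq\mathcal R$ be the common kernel of the functionals $x_l^h-x_l^{h'}$, where $l\in\mathcal V$ and the histories $h,h'$ have the same schedule. It has three properties.

**(a)** *Within $\mathcal R$, the space $\mathcal U$ is defined by equations that each involve only two adjacent nodes.*

It suffices to compare $h$ with the history that has the same schedule and no deliveries. Delete the deliveries of $h$ slot by slot, starting from the first. The difference telescopes into terms

$$C_l\,A_{k-1}\cdots A_{t+1}\,D_a^{\mu_t}\,F^{\mu_{t-1}}\cdots F^{\mu_0},$$

where the $A_t$ are the update matrices of $h$ and $C_l$ is the output map. Each term reads only the endpoints of $a$. It is also the difference of the outputs of two histories, which deliver $\{a\}$ and $\emptyset$ in slot $t$. Hence it vanishes on $\mathcal U$.

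**(b)** *Every data vector occurs in $\mathcal U$.*

For a history $h$ and $\epsilon>0$, the Markov property gives

$$\mathbb P[h]\;\mathbb P\big[\mu(k)=\mu_0,\ |x_l^h(\xi(k))-\bar v|>\epsilon\big]\le\mathbb P\big[|x_l(k+|h|)-\bar v|>\epsilon\big]\to0.$$

A functional $\lambda$ that vanishes on $\mathcal U$ is, on $\mathcal R$, a finite combination of the differences defining $\mathcal U$. Thus $\lambda(\xi(k))\mathbf 1_{\{\mu(k)=\mu_0\}}\to0$ in probability. If $\lambda$ depends only on the data, then $\lambda(\xi(k))$ is constant. Since $\limsup_k\mathbb P[\mu(k)=\mu_0]>0$, this constant is zero for all data. So no nonzero functional of the data vanishes on $\mathcal U$.

**(c)** *For each $i$ there is a linear functional $\ell_i(\xi_i)$ that equals $\bar v$ on $\mathcal U$.*

From a state in $\mathcal U$, the output $x_i(k)$ is the same as if all packets had been lost. It is therefore a functional of $\xi_i(0)$, determined by the schedule. Along a subsequence, these functionals converge almost surely to $\bar v$ on a basis of $\mathcal U$. The functionals on $\mathcal U$ that depend only on $\xi_i$ form a closed subspace, so $\bar v$ belongs to it.

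*4) A flow.* The functional $\sum_i(\ell_i-v_i)$ vanishes on $\mathcal U$. By (a), on $\mathcal R$ it is a sum over the edges $\{i,j\}$ of functionals

$$w_{(j,i)}(\xi_i)+w_{(i,j)}(\xi_j),$$

each of which vanishes on $\mathcal U$. Since $\mathcal R$ is a direct sum, we may compare the two expressions block by block. This gives

$$\ell_i-v_i=\sum_{j:\{i,j\}\in\mathcal E}w_{(j,i)}\quad\text{on }\mathcal R,\qquad w_{\bar a}=-w_a\quad\text{on }\mathcal U.\tag{8}$$

*5) A spanning tree.* By (b), choose a subspace $\mathcal U_1\subseteq\mathcal U$ that projects bijectively onto the data. Parametrize its states with $\bar v=0$ by $(v_1,\dots,v_{N-1})$. Orient the edges, and let $\Phi$ be the $|\mathcal E|\times(N-1)$ matrix that gives the flows $w_a$ of these states.

By (8), $B\Phi=-I$, where $B$ is the incidence matrix with row $N$ deleted. The Cauchy–Binet formula gives

$$0\neq\det(B\Phi)=\sum_{|T|=N-1}\det B_T\,\det\Phi_T .$$

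For some edge set $T$, both determinants are nonzero. The first condition says that $T$ is a spanning tree. The second says that the flows on its edges are linearly independent on $\mathcal U_1\cap\{\bar v=0\}$.

The functional $\ell_i$ vanishes on this subspace but not on $\mathcal U_1$. Hence $\ell_i$ and the $w_a$, $a\to i$, are $d_T(i)+1$ independent functionals of $\xi_i\in\mathbb R^{m_i+1}$. This proves (4). $\blacksquare$

## Appendix C. Proof of Proposition 3

Sufficiency follows from Proposition 1. For necessity we use only channels that deliver the single link $a$ with probability $\pi_a>0$, and nothing with probability $\pi_\emptyset>0$.

Put $g_i=(y_i-x_i)/\sigma_i\in M_i(x_i)$. Let $\mathcal X$ be the space of the scalar variables $(s_i,x_i)_{i\in\mathcal V}$. Linear identities on $\mathcal X$ are identities between the coefficients of the protocol, so they hold for all operators and in all dimensions.

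*1) Normal form.* For averaging we have $v_i=x_i-g_i$, and $(s_i,x_i)\leftrightarrow(s_i,v_i)$ is a linear bijection. Since convergence holds from every state, Appendix B applies with $\mathcal R=\mathcal X$. It gives a tree $T$, and the total memory forces $m_i=d_T(i)$. Thus $\ell_i$ and the $w_a$, $a\to i$, are coordinates on block $i$, and they remain independent on $\mathcal U_1$.

Consider an edge $\{i,j\}$ outside $T$. On $\mathcal U_1\cap\{\bar v=0\}$, its flow is a combination of the tree flows at $i$, and also of those at $j$. These two sets are disjoint and jointly independent, so the flow is zero there. Hence $w_{(j,i)}=\gamma_{(j,i)}\ell_i$ for constants with $\gamma_{\bar a}=-\gamma_a$.

Reroute the constant flow $\gamma$ along $T$, and add the resulting multiples of $\ell_i$ to the tree functionals. Then (8) holds with tree links only. The equations $\ell_i=\ell_j$ and $w_a+w_{\bar a}=0$, one pair for each tree edge, define a space of dimension $N$ that contains $\mathcal U$. By (b), this space equals $\mathcal U$.

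Every update preserves both $\mathcal U$ and the data, so it fixes $\mathcal U$ pointwise. Therefore $x_i=\bar v=\ell_i$ on $\mathcal U$. As $\mathcal U$ projects onto each block, we have identically

$$x_i=\ell_i,\qquad g_i=\sum_{a\to i}w_a .$$

There is a unique real $\rho_a$ such that $z_a:=w_a+\rho_ax_i$ depends only on $s_i$. The vector $Z_i=(z_a)_{a\to i}$ is an invertible change of the stored variables. Comparing the two expressions for $g_i$ gives $\sum_{a\to i}\rho_a=1/\sigma_i$ and $y_i=\sigma_i\sum_{a\to i}z_a$. This is step 1 of Algorithm 1.

Orient each tree edge $e$ as $a=(j,i)$. Let $r\in\mathbb R^{2(N-1)}$ collect the residuals

$$r_e^x=x_i-x_j,\qquad r_e^w=w_a+w_{\bar a}.$$

Then $\mathcal U=\ker r$. Its free coordinates are the common value $x$ and one flow per tree edge.

The increments of the registers vanish on $\mathcal U$ and involve only the nodes concerned. Hence nothing changes without a packet, and delivery on any link $a=(j,i)$ of $\mathcal G$ has the form

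$$Z_i\leftarrow Z_i-u_a(x_i-x_j)-u'_a(w_a+w_{\bar a}),\tag{9}$$

with $u_a,u_a'\in\mathbb R^{m_i}$. The last term is absent for links outside $T$. Write (9) as $z\leftarrow z-K_ar$, and put $K(\pi)=\sum_a\pi_aK_a$.

The square matrix $K(\pi)$ is invertible. To see this, take zero data, for which $z\mapsto r$ is a bijection. For each history $h$,

$$\mathbb P[h]\,\mathbb E|x_l^h(\xi(k))|\le\mathbb E|x_l(k+|h|)|\to0.$$

The components of $r$ are combinations of such functionals, so $\mathbb E\,r(k)\to0$. A nonzero initial residual in $\ker K(\pi)$ would instead keep $\mathbb E\,r(k)$ constant.

*2) A necessary condition for robustness.* Call nonzero complex weights $c_\emptyset,c_a$ *admissible* if their moduli sum to at most one. Put $\delta=1-c_\emptyset-\sum_ac_a$. A *test vector* is an $\eta\in\mathcal X\otimes\mathbb C$ such that

$$K(c)\,r(\eta)=-\delta\,z(\eta).\tag{10}$$

Define $H_i(\eta)=\operatorname{Re}\big(\overline{x_i(\eta)}\,g_i(\eta)\big)$.

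**Claim 1.** *For admissible weights, no family of test vectors $\eta^1,\dots,\eta^n$ satisfies $\sum_lH_i(\eta^l)>0$ for all $i$.*

Suppose that one does, and stack its members into vectors in $\mathbb C^n\cong\mathbb R^{2n}$. Then $\kappa_i=\operatorname{Re}\langle x_i,g_i\rangle/\|x_i\|^2$ is positive. Since $\operatorname{Re}\langle x_i,g_i-\kappa_ix_i\rangle=0$, some skew-Hermitian matrix $S_i$ maps $x_i$ to $g_i-\kappa_ix_i$. The operators $M_i=\kappa_iI+S_i$ are strongly monotone, the solution is $x^*=0$, and the outputs at the stacked state $z$ are the $x_i$. Testing with skew operators follows [10].

For these operators the updates $A_\omega$ are complex linear, and (10) says that $\sum_\omega c_\omega A_\omega z=z$. Choose a channel with $\pi_\omega\ge|c_\omega|$. Iterating the identity $k$ times and using the triangle inequality gives

$$\|x_i\|\le\mathbb E\|x_i(k)\|\to0.$$

This contradicts $x_i\ne0$ and proves Claim 1.

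Now take admissible weights that depend on $\epsilon\downarrow0$, and suppose that (10) has the form $r=E_\epsilon z$ with $E_\epsilon\to0$. Let $r^\dagger$ be a right inverse of the map $r$. For $\xi\in\mathcal U\otimes\mathbb C$, the vector

$$\eta_\epsilon(\xi)=(I-r^\dagger E_\epsilon z)^{-1}\xi$$

is a test vector that tends to $\xi$. Call $\xi$ *neutral* if $H_i(\xi)=0$ for all $i$.

**Claim 2.** *Suppose that $J(\xi)=\lim_{\epsilon\to0}\epsilon^{-1}\sum_iH_i(\eta_\epsilon(\xi))$ exists and is finite for every $\xi$. Then $J(\xi)\le0$ for every neutral $\xi$.*

For $l<N$, choose $\xi_l^\pm\in\mathcal U$ with $x=1$ and $g=\pm(\mathbf e_l-\mathbf e_N)$. Regard $H=(H_i)_i$ as a vector modulo constants. For small $\epsilon$, the convex hull of the vectors $H(\eta_\epsilon(\xi_l^\pm))$ contains a fixed ball around zero, while $H(\eta_\epsilon(\xi))\to0$. Hence there are $t_l^\pm\ge0$, tending to zero, for which

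$$H_i(\eta_\epsilon(\xi))+\sum_{l,\pm}t_l^\pm H_i(\eta_\epsilon(\xi_l^\pm))$$

does not depend on $i$. The sum of these numbers is $\epsilon(J(\xi)+o(1))$. If $J(\xi)>0$, they are all positive. The test vectors $\eta_\epsilon(\xi)$ and $(t_l^\pm)^{1/2}\eta_\epsilon(\xi_l^\pm)$ then contradict Claim 1. This proves Claim 2.

*3) A symmetric form.* For $\xi\in\mathcal U$, define the bilinear forms

$$\beta(\xi,r)=\sum_{e\in T}\big(w_a(\xi)\,r_e^x+x(\xi)\,r_e^w\big),\qquad Q(\xi,\xi')=\beta\big(\xi,K(\pi)^{-1}z(\xi')\big).$$

Take $c_a=\pi_a$ and $c_\emptyset=\pi_\emptyset-\epsilon\mathrm e^{\mathrm i\psi}$ with $|\psi|<\pi/2$. These weights are admissible for small $\epsilon$, and $E_\epsilon=-\epsilon\mathrm e^{\mathrm i\psi}K(\pi)^{-1}$. The identity

$$\sum_iH_i=\operatorname{Re}\sum_{e\in T}\big(\overline{w_a}\,r_e^x+\overline{x_j}\,r_e^w\big)$$

gives $J(\xi)=-\operatorname{Re}\big(\mathrm e^{\mathrm i\psi}Q(\bar\xi,\xi)\big)$. Applying Claim 2 for all $\psi$ shows that $Q(\bar\xi,\xi)$ is real and nonnegative for every neutral $\xi$.

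Let $\xi_1,\xi_2\in\mathcal U$ each have either $x=0$ or zero flows. Then $\xi_1+\mathrm i\xi_2$ is neutral, so $Q(\xi_1,\xi_2)=Q(\xi_2,\xi_1)$. Such vectors span $\mathcal U$. Thus $Q$ is symmetric, and it is nonnegative on $\{x=0\}$. By homogeneity, this holds for all positive $\pi_a$.

*4) The update rule.* Write $Q(\xi,\xi')=\sum_i\langle Y_i\xi,Z_i\xi'\rangle$, where the maps $Y_i$ are defined by

$$\beta(\xi,r)=\sum_i\big\langle Y_i\xi,(K(\pi)r)_i\big\rangle.$$

Multiplying the rates of all links into $i$ by $t_i>0$ divides the $i$th term of $Q$ by $t_i$. Hence each term is itself symmetric, and nonnegative on $\{x=0\}$.

The map $Z_i$ is onto, even when restricted to $\{x=0\}$. So $Y_i^\top Z_i=Z_i^\top Y_i$ implies $Y_i=P_iZ_i$, with $P_i=P_i(\pi)$ symmetric and positive semidefinite. We obtain

$$\beta(\xi,r)=\sum_i\big\langle Z_i\xi,\;P_i\,(K(\pi)r)_i\big\rangle\qquad\text{for all }\xi\in\mathcal U\text{ and all }r.\tag{11}$$

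First take $r_e^w=1$ and all other residuals zero. With $e$ oriented as $a=(j,i)$, identity (11) becomes

$$x(\xi)=\pi_a\langle Z_i\xi,P_iu'_a\rangle+\pi_{\bar a}\langle Z_j\xi,P_ju'_{\bar a}\rangle.$$

On $\mathcal U$ we have $z_a=\rho_ax+w_a$ and $z_{\bar a}=\rho_{\bar a}x-w_a$. Every other component of $Z_i$ and $Z_j$ contains its own free flow. Comparing coefficients gives

$$\tau_a:=\rho_a+\rho_{\bar a}\neq0,\qquad \pi_a\tau_aP_iu'_a=\mathbf e_a,$$

and likewise for $\bar a$.

Therefore $P_i$ is positive definite, and $P_i^{-1}$ has columns $\pi_a\tau_au_a'$. This matrix is symmetric for every $\pi$, while the $u_a'$ do not depend on $\pi$. Its off-diagonal entries must therefore vanish. For some scalars $\theta_a$ we have

$$u_a'=\theta_a\mathbf e_a,\qquad P_i=\operatorname{diag}\Big(\frac1{\pi_a\tau_a\theta_a}\Big),\qquad\tau_a\theta_a>0.$$

Next take $r^w=0$ and $r_e^x=\chi_i-\chi_j$, for arbitrary node values $\chi$. Then (11) reads

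$$\sum_{e\in T}w_a(\xi)(\chi_i-\chi_j)=\sum_{a=(j,i)}\ \sum_{b\to i}\frac{\pi_a}{\pi_b}\,\frac{(u_a)_b\,z_b(\xi)}{\tau_b\theta_b}\,(\chi_i-\chi_j),$$

where on the right $a$ ranges over all links of $\mathcal G$. The functions $1$ and $\pi_a/\pi_b$, $a\ne b$, are linearly independent. Hence $(u_a)_b=0$ whenever $a\neq b$. In particular, links outside $T$ have no effect.

For tree links write $u_a=\theta_a\nu_a\mathbf e_a$. The remaining identity is $\tau_aw_a=\nu_az_a-\nu_{\bar a}z_{\bar a}$ on $\mathcal U$. It gives $\nu_a+\nu_{\bar a}=\tau_a$ and $\nu_a\rho_a=\nu_{\bar a}\rho_{\bar a}$, so $\nu_a=\rho_{\bar a}$. Thus (9) is the update $z_a\leftarrow z_a-\theta_aR_a$ of Algorithm 1.

*5) The parameter range.* Fix a tree link $a$. Take $c_a=\epsilon\mathrm e^{-\mathrm i\sqrt\epsilon}$, and let the other weights be positive and equal, with sum $1-\epsilon$. Equation (10) becomes $\theta_bR_b=-\lambda_bz_b$ for all tree links $b$, where

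$$\lambda_a=\mathrm e^{\mathrm i\sqrt\epsilon}-1,\qquad\lambda_b=O(\epsilon^{3/2})\quad(b\neq a).$$

Since all $\tau_b\ne0$, the vector $R$ is an invertible linear function of $r$, so Claim 2 applies. We have $\operatorname{Re}\lambda_a=-|\lambda_a|^2/2$ and $|\lambda_a|^2=\epsilon+o(\epsilon)$. Identity (6) then gives

$$J(\xi)=|z_a(\xi)|^2\,\frac{\theta_a\tau_a-2\rho_a}{2(\theta_a\tau_a)^2}.$$

A vector with $x=0$ and $w_a=1$ is neutral. Hence $0<\theta_a\tau_a\le2\rho_a$. This says that $\rho_a>0$ and $\alpha_a=\theta_a\tau_a/(2\rho_a)\in(0,1]$. $\blacksquare$

## Appendix D. Proof of Proposition 4

We use a cut-and-paste argument, in the spirit of [13]. Let $\mathcal F$ be the semialgebraic set of states that no update changes. Each possible delivered set occurs infinitely often, and the updates are continuous. Hence the limit of the state lies in $\mathcal F$ almost surely. It follows that every data vector occurs in $\mathcal F$. Also, all outputs equal $\bar v$ on $\mathcal F$.

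Set $v_i=0$ for $i\in S$, and consider two states in $\mathcal F$ that agree on $S$. Membership in $\mathcal F$ is a conjunction of conditions on single nodes and on adjacent pairs. We may therefore copy one component of $\mathcal G-S$ from the second state into the first and remain in $\mathcal F$. The outputs on $S$ do not change, so the two states have the same sum of data on that component.

The $c$ component sums are thus a semialgebraic function $\Psi$ of $(s_i)_{i\in S}$, and $\Psi$ is onto $\mathbb R^c$. Semialgebraic maps do not increase dimension [18, Sec. 2.8]. So, for each $t$, the preimage under $\Psi$ of the hyperplane with total sum $Nt$ has dimension at least $c-1$. This preimage is contained in

$$\prod_{i\in S}\{s_i:\ x_i(s_i,0)=t\}.$$

For all but countably many $t$, each factor has empty interior, and hence dimension at most $m_i-1$. This proves (5).

On a tree, take $S=\{i\}$. In general, let $m=\max_im_i$, so that (5) gives $c\le(m-1)|S|+1$. Win's theorem [19] states that, for $k\ge3$, a connected graph has a spanning tree of maximum degree at most $k$ if deleting any set $S$ leaves at most $(k-2)|S|+2$ components. For $m\ge2$, this yields $\Delta^*\le m+1$. For $m=1$, the graph has no vertex cut, so it is complete and $\Delta^*\le2$. $\blacksquare$

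## Appendix E. Proof of Proposition 5

*1) Part (i).* Let $\gamma>0$ be the probability that no node receives two or more packets in a slot. By the union bound, $\gamma\ge1-(1-p)^2\sum_i\binom{d_i}2$.

Conditioning each slot on this event gives a memoryless channel on which the protocol has the form (3). By Proposition 2, for some data the conditional error does not tend to zero in probability. The unconditional mean error is therefore at least a positive constant times $\gamma^k$ for infinitely many $k$.

For protocol (7), the error is bounded. It vanishes after a time dominated by a sum of $2(N-1)$ independent geometric variables with success probability $1-p$. The tail of this sum is at most $p^k$ times a polynomial in $k$.

*2) A sampling lemma.* The following is a variant of Karger's sampling bound for matroids [20].

*Let $y_1,\dots,y_c$ be nonzero vectors in a space of dimension at most $m$. Let $L$ contain each index independently with probability $p$. Then for some $j$,*

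$$\mathbb P\big[y_j\notin\operatorname{span}\{y_l:l\in L\}\big]\le\mathrm e\,(1-p)^{c/m}.\tag{12}$$

Choose a nonempty subfamily $\mathcal Y$ that maximizes $t=|\mathcal Y|/\operatorname{rank}\mathcal Y$, so that $t\ge c/m$. By maximality, a subspace of codimension $k$ in $\operatorname{span}\mathcal Y$ misses at least $tk$ members of $\mathcal Y$.

Let these members arrive at independent exponential times of rate one. At time $\lambda$, let $\phi(\lambda)$ be the expected codimension of the span of those that have arrived. Let $\zeta(\lambda)$ be the expected number of members outside this span. Then $-\phi'=\zeta\ge t\phi$, so $\phi(\lambda)\le\mathrm e^{-t\lambda}\operatorname{rank}\mathcal Y$. Since $\zeta$ is nonincreasing, for $\lambda\ge1/t$ we get

$$\zeta(\lambda)\le t\,\phi(\lambda-1/t)\le|\mathcal Y|\,\mathrm e^{1-t\lambda}.$$

The final bound is trivial for $\lambda<1/t$. Taking $\mathrm e^{-\lambda}=1-p$ and averaging over $\mathcal Y$ proves (12).

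*3) Part (ii).* Write $d=d_i$ and $m=m_i$. Let $\mathcal F$ be the common fixed space of all updates, and let $\bar A$ be the mean update matrix. Every delivered set has positive probability independently of the current state, so the limit of the state lies in $\mathcal F$. Hence every data vector occurs in $\mathcal F$, and the outputs equal $\bar v$ there. Moreover, if $\bar A\xi=\xi$, then $\xi=\lim_k\mathbb E\,\xi(k)\in\mathcal F$.

Deleting $i$ leaves $d$ branches. Let $\mathcal K_j$ be the space of states that are supported on branch $j$ and in which no node of that branch changes under any update. Put

$$\mathcal K=\bigoplus_j\mathcal K_j,\qquad\mathcal F_0=\{\xi\in\mathcal F:\xi_i=0\}\subseteq\mathcal K.$$

From a state in $\mathcal K$, only node $i$ can change. On $\mathcal K$, the map $\bar A-I$ thus has rank at most $m$, and its kernel is $\mathcal F_0$. Hence $\dim(\mathcal K/\mathcal F_0)\le m$.

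The $d$ branch sums of the data, together with $v_i$, map $\mathcal F$ onto $\mathbb R^{d+1}$. The space $\mathcal F_0$ has codimension at most $m+1$ in $\mathcal F$, so its image has dimension at least $d-m\ge1$. On $\mathcal F_0$ we have $v_i=0$ and $\bar v=x_i=0$, so the branch sums add up to zero. At least $d-m+1$ of them are therefore not identically zero on $\mathcal F_0$.

For each such branch $j$, restriction and scaling give a state $\xi^j\in\mathcal K_j$ with $\bar v=1$. Its class $y_j$ in $\mathcal K/\mathcal F_0$ is nonzero.

Among these branches, let $L$ be the set of those whose packet to $i$ is lost. Suppose that $y_j\in\operatorname{span}\{y_l:l\in L\}$. Then $\xi^j$ differs from a state of $\mathcal F_0$ only on branches that node $i$ does not hear, so the update leaves $\xi^j$ unchanged. Applying (12) with $c\ge d-m+1$ completes the proof. $\blacksquare$

## References

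[1] N. Bastianello, M. Todescato, R. Carli, L. Schenato, "Distributed optimization over lossy networks via relaxed Peaceman-Rachford splitting: a robust ADMM approach," arXiv:1809.09887, 2018.

[2] N. Bastianello, R. Carli, L. Schenato, M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: stability and linear convergence," arXiv:1901.09252; *IEEE Trans. Autom. Control*, 2021.

[3] W. Shi, Q. Ling, K. Yuan, G. Wu, W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, 2014.

[4] A. van Elst, O. Fercoq, I. Colin, S. Clémençon, "Fast and efficient asynchronous gossip algorithm for robust and non-smooth convex decentralized learning," arXiv:2601.20571, 2026.

[5] F. Fagnani, S. Zampieri, "Average consensus with packet drop communication," *SIAM J. Control Optim.*, 2009.

[6] C. N. Hadjicostis, N. H. Vaidya, A. D. Domínguez-García, "Robust distributed average consensus via exchange of running sums," *IEEE Trans. Autom. Control*, 2016.

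[7] C. H. J. Pang, "A dual ascent algorithm for asynchronous distributed optimization with unreliable directed communications," arXiv:1809.09516, 2018.

[8] I. L. Donato Ridgley, R. A. Freeman, K. M. Lynch, "Self-healing first-order distributed optimization," *IEEE Conf. Decision and Control*, 2021.

[9] G. Carnevale, N. Bastianello, G. Notarstefano, R. Carli, "ADMM-tracking gradient for distributed optimization over asynchronous and unreliable networks," arXiv:2309.14142, 2023.

[10] E. K. Ryu, "Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting," *Math. Program.*, 2020.

[11] Y. Malitsky, M. K. Tam, "Resolvent splitting for sums of monotone operators with minimal lifting," arXiv:2108.02897; *Math. Program.*, 2023.

[12] K. Bredies, E. Chenchene, E. Naldi, "Graph and distributed extensions of the Douglas–Rachford method," *SIAM J. Optim.*, 2024.

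[13] S. Dolev, M. Gouda, M. Schneider, "Memory requirements for silent stabilization," *Acta Informatica*, vol. 36, pp. 447–462, 1999.

[14] P. Giselsson, S. Boyd, "Linear convergence and metric selection for Douglas-Rachford splitting and ADMM," *IEEE Trans. Autom. Control*, 2017.

[15] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, 1985.

[16] P. Bianchi, W. Hachem, F. Iutzeler, "A coordinate descent primal-dual algorithm and application to distributed asynchronous optimization," *IEEE Trans. Autom. Control*, 2016.

[17] P. L. Combettes, J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM J. Optim.*, 2015.

[18] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[19] S. Win, "On a connection between the existence of $k$-trees and the toughness of a graph," *Graphs Combin.*, vol. 5, pp. 201–205, 1989.

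[20] D. R. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Math. Program.*, 1998.
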